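\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lc}{l_{\rm c}}
\newcommand{\ls}{l_{\rm s}}
\newcommand{\lb}{l_{\rm b}}
\newcommand{\cc}{c_{\rm c}}
\newcommand{\ci}{c_\infty}
\newcommand{\rg}{r_{\rm g}}
\newcommand{\Js}{J_{\rm s}}
\newcommand{\eps}{\varepsilon}

\title{\bf Neuron Growth Control with Unknown Kinetics:\\
Global Output-Feedback Length Regulation\\ for Axons with a Short Growth Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We regulate the length of an axon described by a nonlinear PDE-ODE model with a moving boundary. The controllers measure only the length and the tubulin concentration at the soma. They keep the tubulin supply positive and the concentration nonnegative. An explicit static law gives local exponential stability in the spatial $H^1$-norm for all positive model constants. If the growth cone is no longer than the decay length of tubulin, as it is for the nominal biological constants, this law gives exponential convergence from every positive length and every nonnegative $H^1$ concentration. Under the same condition we obtain global regulation when the only known constant is the ratio of transport velocity to diffusivity. A scalar integrator with a small gain gives exponential convergence if the constants lie in a given compact set. With a self-tuned gain it gives convergence without any prior bounds.
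\end{abstract}

\section{Introduction}

An axon elongates when free tubulin is assembled into microtubules in the growth cone at its tip. The tubulin is made in the soma, and part of it degrades on the way to the cone. A therapy that aims at a prescribed length must therefore act from the far end of the axon. It must also cope with poorly known rates: the range of degradation rates considered in \cite{diehl} spans two orders of magnitude.

Diehl, Henningsson, Heyden and Perna \cite{diehl} modeled this process by a parabolic PDE for the concentration, coupled to two ODEs for the cone and the length. They classified the steady states for a constant soma concentration, and their simulations indicate that some of these states are unstable. For an earlier model without cone dynamics, McLean and Graham \cite{mclean} studied linear stability under a constant flux.

Feedback control of the model in \cite{diehl} began with Demir, Koga and Krstic \cite{dkk21}. After linearizing in the ODE state, they designed a full-state backstepping law and proved local exponential stability in $H^1$. Later work added observers and output feedback \cite{dkk22,dkk24}, delay compensation \cite{delay}, and event-triggered control of the nonlinear model \cite{etc,petc}. These stabilization results are local, and their gains are computed from the model constants. Results for large initial errors are available for the Stefan problem \cite{koga}, also with second-order interface dynamics \cite{kk25,kk26}. They use a monotonically advancing interface, whereas an axon can both grow and retract.

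In this paper we strengthen the main theorem of \cite{dkk21} for the full nonlinear model, using two point measurements, no observer, and a positive tubulin supply. A static law recovers local exponential stability for all positive constants. Under the short-cone condition \eqref{H} below, its region of attraction contains every positive length and every nonnegative $H^1$ concentration. Under the same condition, an integral law regulates the length globally without knowledge of the degradation rate, the assembly rates, the threshold concentration or the cone size. It uses only the ratio of transport velocity to diffusivity.

The main new ingredient is a comparison principle for the amount of tubulin, free or assembled, which holds for either direction of tip motion. Several tools come from elsewhere. The total amount of tubulin is the analogue of the enthalpy used in Stefan control \cite{petrus,koga}. Comparison of cumulative masses is classical in nonlinear diffusion \cite{vazquez}, and our shifted comparison functions are in the spirit of Fife and McLeod \cite{fife}. Low-gain integral control goes back to \cite{davison,desoer}. The gain adaptation, and the argument that the gain has a positive limit, follow Logemann and Ryan \cite{logemann}, who treat stable linear systems with input nonlinearities.

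Section \ref{sec:model} recalls the model, and Section \ref{sec:control} gives the control laws. Section \ref{sec:proof} states and proves the results. Section \ref{sec:disc} discusses the assumptions, and Section \ref{sec:concl} concludes.

\section{Modeling of Axon Growth}\label{sec:model}

This section fixes the model, its steady states and the error to be regulated.

\subsection{The moving boundary model}
Write $Lc=Dc_{xx}-ac_x-gc$. The model of \cite{diehl}, with the input $q_{\rm s}$ of \cite{dkk21}, is
\begin{align}
c_t&=Lc,\qquad 0<x<l(t),\label{s1}\\
c_x(0,t)&=-q_{\rm s}(t),\qquad c(l(t),t)=\cc(t),\label{s2}\\
\lc\dot c_{\rm c}&=(a-g\lc)\cc-Dc_x(l(t),t)-(\rg\cc+\tilde r_{\rm g}\lc)(\cc-\ci),\label{s3}\\
\dot l&=\rg(\cc-\ci).\label{s4}
\end{align}
Here $l$ is the axon length, and $c$ and $\cc$ are the concentrations in the axon and in the cone. The diffusivity $D$, velocity $a$, degradation rate $g$, cone size $\lc$, assembly constants $\rg,\tilde r_{\rm g}$ and threshold $\ci$ are positive. We call these seven numbers the \emph{plant constants}. We set
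\[
\kappa=\tilde r_{\rm g}\lc/\rg,\qquad J(t)=ac(0,t)-Dc_x(0,t).
\]
The last term of \eqref{s3} is then $-(\cc+\kappa)\dot l$. The \emph{supply} $J$ is the total flux of tubulin from the soma into the axon.

An initial state is \emph{admissible} if $l(0)=l_0>0$, $c(\cdot,0)=c_0\in H^1(0,l_0)$, $c_0\ge0$ and $\cc(0)=c_0(l_0)$. A \emph{solution} on $[0,T)$ has $0<l\in C^1[0,T)$, and its rescaled profile $\hat c(\xi,t)=c(l(t)\xi,t)$, $0\le\xi\le1$, belongs to
\[
C([0,T);H^1)\cap C((0,T);H^3)\cap C^1((0,T);H^1).
\]
In particular, it is classical up to the boundary for $t>0$.

\medskip\noindent
\textbf{Problem:} Given $\ls>0$, use the measurements $l(t)$ and $c(0,t)$ to achieve $l(t)\to\ls$ from every admissible state, while keeping $J>0$, $c\ge0$ and $l>0$.

\subsection{Steady-state solutions}
Let $m:\R\to\R$ solve
\begin{equation}\label{m}
Dm''+am'-gm=0,\qquad m(0)=\lc\ci,\qquad m'(0)=\ci .
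\end{equation}
Substitution shows that the steady state of length $\sigma>0$ has concentration $m'(\sigma-x)$ and supply $gm(\sigma)$. In the notation of \cite{dkk21},
\[
m'(y)=\ci\big(K_+e^{-\lambda_+y}+K_-e^{-\lambda_-y}\big),\quad
\lambda_\pm=\frac{a\pm\sqrt{a^2+4Dg}}{2D},\quad
K_\pm=\pm\frac{D\lambda_\pm-g\lc}{\sqrt{a^2+4Dg}} .
\]
Since $K_->0$ and $K_++K_-=1$, we have $m,m'>0$ on $[0,\infty)$, and $m(y)\to\infty$ as $y\to\infty$.

Our global convergence results assume the \emph{short-cone condition}
\begin{equation}\label{H}
g\lc^2\le D+a\lc .
\end{equation}
It says that $\lc$ does not exceed the decay length $1/|\lambda_-|$, and it is equivalent to $K_+\ge0$. The function $S=m-\lc m'$ solves the ODE in \eqref{m} with $S(0)=0$. Hence
\begin{equation}\label{S}
S(y)=S'(0)\,\frac{e^{-\lambda_-y}-e^{-\lambda_+y}}{\lambda_+-\lambda_-},\qquad
S'(0)=\frac{\ci}{D}\big(D+a\lc-g\lc^2\big).
\end{equation}
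Thus \eqref{H} implies
\begin{equation}\label{signs}
m'(y)>0\quad\text{and}\quad yS(y)\ge0\qquad\text{for all }y\in\R .
\end{equation}

\subsection{Reference error}
Put $c_{\rm eq}(x)=m'(\ls-x)$ and $\Js=gm(\ls)$. We measure the error as in \cite{dkk21}, by
\[
Z(t)=\|c(\cdot,t)-c_{\rm eq}\|^2_{H^1(0,l(t))}+(\cc(t)-\ci)^2+(l(t)-\ls)^2 .
\]

\section{Control Design}\label{sec:control}

The design rests on an integral transformation that removes the quadratic term of \eqref{s3}.

\subsection{Cumulative transformation and transformed system}
Define
\begin{equation}\label{W}
W(x,t)=\kappa l(t)+\lc\cc(t)+\int_x^{l(t)}c(x',t)\,dx',\qquad N(t)=W(0,t).
\end{equation}
The three terms are the assembled tubulin, the free tubulin in the cone, and the free tubulin between $x$ and the tip. Differentiating along \eqref{s1}--\eqref{s4} and using $W_x=-c$ gives
\begin{align}
W_t&=LW+g\kappa l,\label{w1}\\
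\dot N&=J-g(N-\kappa l),\label{w2}\\
W(l,t)+\lc W_x(l,t)&=\kappa l,\label{w3}\\
\dot l&=(\rg/\lc)\big(W(l,t)-\kappa l-\lc\ci\big).\label{w4}
\end{align}
Conversely, a smooth solution of \eqref{w1}--\eqref{w4} yields a solution $c=-W_x$ of the model with supply $J$. Equation \eqref{s3} is recovered by differentiating $W(l,t)=\kappa l+\lc\cc$. If $c\ge0$, then
\begin{equation}\label{basic}
0<\kappa l\le\kappa l+\lc\cc\le W\le N,\qquad \dot N\le J,\qquad \dot l\ge-v_0,\quad\text{where } v_0=\rg\ci .
\end{equation}

The steady state of length $\sigma$ becomes $W_\sigma(x)=\kappa\sigma+m(\sigma-x)$. Let $N_\sigma=W_\sigma(0)$. We use the one-sided distances
\[
d^\pm_\sigma(t)=\max\Big\{0,\ \pm(l(t)-\sigma),\ \frac2\kappa\max_{0\le x\le l(t)}\pm\big(W(x,t)-W_\sigma(x)\big)\Big\},
\]
and we write $d_\sigma=\max\{d_\sigma^+,d_\sigma^-\}$, $d=d_{\ls}$ and $\Delta=d+|J-\Js|$.

\subsection{Control laws}
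All our laws have the form
\begin{equation}\label{q}
q_{\rm s}(t)=\theta(t)-\frac aD\,c(0,t),\qquad\text{that is,}\qquad J(t)=D\theta(t).
\end{equation}
Fix any $k>0$ and $\lb\in(0,\ls)$, and put
\[
B(l)=\max\{\lb/l-1,\,0\}^3,\qquad \phi(l)=\frac{\ls-l}{\ls+l},\qquad \theta_{\rm s}=\Js/D .
\]
The \emph{static law} is
\begin{equation}\label{static}
\theta=\theta_{\rm s}+kB(l).
\end{equation}
It delivers the steady supply, and adds to it when the axon is shorter than $\lb$. When $\theta_{\rm s}$ is unknown we use the \emph{integral law}
\begin{equation}\label{integral}
\dot\theta=\eps\,\theta\,\phi(l)+kB(l),\qquad\theta(0)>0 .
\end{equation}
Its gain $\eps$ is either a positive constant or is tuned by
\begin{equation}\label{tune}
\dot\eps=-\eps^2|\phi(l)|,\qquad\eps(0)>0 .
\end{equation}
No plant constant appears in \eqref{integral}--\eqref{tune}. The ratio $a/D$ and the measurement $c(0,t)$ serve only to express the supply through the input $q_{\rm s}$. Since $|\phi|<1$ and $B\ge0$, both $\theta$ and $\eps$ remain positive.

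\section{Proof of Main Results}\label{sec:proof}

We first state the results. They concern the nonlinear plant \eqref{s1}--\eqref{s4} with the input \eqref{q}, for arbitrary $\ls>\lb>0$ and $k>0$, and with admissible initial states.

\begin{theorem}\label{t1}
Let the plant constants be any positive numbers. Under the static law, or the integral law with a constant or tuned gain, there is a unique solution on $[0,\infty)$. It satisfies $J>0$, $c\ge0$ and $\inf_{t\ge0}l(t)>0$.
\end{theorem}

\begin{theorem}\label{t2}
Apply the static law \eqref{static}.
\begin{enumerate}
\item[(a)] For any positive plant constants there are $M,C,\omega>0$ such that $Z(0)<M$ implies $Z(t)\le CZ(0)e^{-\omega t}$ for all $t\ge0$.
\item[(b)] If \eqref{H} holds, there is $\omega>0$ with the following property. For every $R>0$ there is $C_R$ such that $Z(0)+1/l_0\le R$ implies
\begin{equation}\label{est}
Z(t)\le C_RZ(0)e^{-\omega t},\qquad t\ge0 .
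\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
Apply the integral law \eqref{integral}.
\begin{enumerate}
\item[(a)] Let $\mathcal P\subset(0,\infty)^7$ be a compact set of plant constants satisfying \eqref{H}. There is $\eps_*>0$ such that, for each plant in $\mathcal P$ and each constant gain $\eps\in(0,\eps_*]$, there is $\omega>0$ with the following property. For every $R>0$ there is $C_R$ such that $Z(0)+1/l_0+\theta(0)+1/\theta(0)\le R$ implies
\[
Z(t)+(\theta(t)-\theta_{\rm s})^2\le C_R\big(Z(0)+(\theta(0)-\theta_{\rm s})^2\big)e^{-\omega t},\qquad t\ge0 .
\]
\item[(b)] Let the gain be tuned by \eqref{tune}. For every plant satisfying \eqref{H}, every admissible state and all $\theta(0),\eps(0)>0$, the gain has a positive limit, and
\[
Z(t)\to0,\qquad\theta(t)\to\theta_{\rm s},\qquad\int_0^\infty|l(t)-\ls|\,dt<\infty .
\]
\end{enumerate}
\end{theorem}

\subsection{Basic idea of the proofs}
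Parabolic smoothing reduces the decay of $Z$ to the decay of $\Delta$ (Lemma \ref{l:energy}). The term $B(l)$ keeps the length away from zero (Lemma \ref{l:pos}). Under \eqref{H}, a supply of at least $gm(\sigma)$ makes $d^-_\sigma$ decay, and a supply of at most $gm(\sigma)$ makes $d^+_\sigma$ decay (Lemma \ref{l:comp}). These two statements hold separately. We can therefore show first that $B(l)$ switches off, and only then prove convergence from above. Below, $C$ and $C_R$ denote constants that may change from line to line.

\subsection{Local solutions and a useful inequality}
We use the following facts from \cite[Theorems 3.3.3, 3.3.4, 3.5.2, 5.1.1]{henry}. Let $\mathcal A$ be sectorial on a Banach space $\mathcal X$, and let $f$ be locally Lipschitz from an open set $\mathcal O\subset\mathcal X^{1/2}$ into $\mathcal X$. Then $Y'+\mathcal AY=f(Y)$ has a unique maximal solution from each point of $\mathcal O$. It can be continued as long as it stays in a closed bounded subset of $\mathcal O$ on which $f$ is bounded. For positive times, $Y'$ is continuous in $\mathcal X^{1/2}$. An equilibrium near which $f$ is smooth is locally exponentially stable in $\mathcal X^{1/2}$ if the spectrum of its linearization lies in a half-plane $\operatorname{Re}s\le-\omega<0$.

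\begin{lemma}\label{l:local}
Under each control law, every admissible state gives a unique maximal solution. If its existence time is finite, then $Z+J+1/l$ is unbounded.
\end{lemma}

\begin{proof}
Let $P=\kappa l-W-\lc W_x$, $\beta=1/\lc+a/D$ and $n=\beta(N-\kappa l)-\lc J/D$. By \eqref{w1}, \eqref{w3} and the definition of $J$,
\begin{equation}\label{P}
P_t=LP+\kappa\dot l,\qquad P(l,t)=0,\qquad P_x(0,t)-\beta P(0,t)=n .
\end{equation}
We recover $W$ and $c$ from $(P,N,l)$ by
\begin{equation}\label{rec}
W=\kappa l+(N-\kappa l)e^{-x/\lc}-\frac1{\lc}\int_0^xe^{(x'-x)/\lc}P(x',t)\,dx',\qquad c=\frac{W-\kappa l+P}{\lc}.
\end{equation}
Conversely, suppose that \eqref{P}, \eqref{w2} and \eqref{w4} hold, with $W$ defined by \eqref{rec}. Then \eqref{w3} holds. The residual $E=W_t-LW-g\kappa l$ satisfies $E+\lc E_x=0$. Also $E(0,t)=0$, by \eqref{w2} and the last condition in \eqref{P}. Hence $E=0$, and the two formulations are equivalent.

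Now set
\begin{equation}\label{pdef}
p(\xi,t)=e^{-\beta l\xi}P(l\xi,t)+nl(1-\xi).
\end{equation}
Then $p_\xi(0,t)=p(1,t)=0$ and
\begin{align}
p_t={}&\frac D{l^2}p_{\xi\xi}+\frac{2D\beta-a+\xi\dot l}{l}(p_\xi+nl)+(D\beta^2-a\beta-g)\big(p-nl(1-\xi)\big)\notag\\
&+\kappa\dot l\,e^{-\beta l\xi}+(1-\xi)\frac{d}{dt}(nl).\label{p}
\end{align}
Let $Y$ consist of $p,N,l$ and the controller states, if any. By \eqref{w2}, \eqref{w4}, \eqref{rec} and the control law, $\dot N$, $\dot l$, $J$ and $\dot J$ are locally Lipschitz functions of $Y$.

In the time $\tau=\int_0^tl^{-2}dt'$, the closed loop takes the form $Y'+\mathcal AY=f(Y)$ on $\mathcal X=L^2(0,1)\times\R^j$. Here $\mathcal A$ acts as $-D\partial_\xi^2$ on $p$, with the above boundary conditions, and as zero on the other components. We have $\mathcal X^{1/2}=\{p\in H^1:p(1)=0\}\times\R^j$. On $\mathcal O=\{l>0\}$, the map $f$ is bounded and Lipschitz wherever $\|Y\|_{1/2}+1/l$ is bounded.

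The quoted results give existence, uniqueness and continuation. They also give $p_t\in C((0,T);H^1)$. Using \eqref{p} twice, we get $p\in C((0,T);H^2)$ and then $p\in C((0,T);H^3)$. Formula \eqref{rec} transfers this regularity to $\hat c$.
\end{proof}

Let $p_{\rm s}$ be the value of $p$ at the target steady state, let $\tilde p=p-p_{\rm s}$, and let $\|\cdot\|$ be the norm of $L^2(0,1)$. For fixed $l$, the map $(\hat c,J)\mapsto(p,N,J)$ is an affine isomorphism in the $H^1$ norms, and it depends smoothly on $l$. Therefore, when $l$ and $1/l$ are bounded,
\begin{equation}\label{equiv}
Z+(J-\Js)^2\asymp\|\tilde p_\xi\|^2+(N-N_{\ls})^2+(l-\ls)^2+(J-\Js)^2,\qquad d^2\le CZ ,
\end{equation}
where $\asymp$ means that each side is at most a constant times the other. The bound on $d$ follows directly from \eqref{W}.

\begin{lemma}\label{l:energy}
Fix a control law, including $\eps(0)$, and let $K,\omega>0$. There is $C$ such that every solution with $c\ge0$ and $N+J+1/l\le K$ on $[0,t]$ satisfies
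\[
Z(t)\le CZ(0)e^{-\omega t}+C\sup_{0\le t'\le t}e^{-\omega(t-t')}\Delta(t')^2 .
\]
\end{lemma}

\begin{proof}
The coefficients of \eqref{p} are smooth functions of $\xi$ and of $\zeta=(N,l,\dot l,J,\dot J)$. By \eqref{basic}, \eqref{w4} and the control law, $\zeta$ stays in a compact set on which $l>0$, and it differs from its steady value by at most $C\Delta$. Subtracting the equation for the smooth function $p_{\rm s}$ gives
\[
\tilde p_t=Dl^{-2}\tilde p_{\xi\xi}+F,\qquad\|F\|\le C(\|\tilde p_\xi\|+\Delta).
\]
Multiply by $-\tilde p_{\xi\xi}$ and use Young's inequality. For some $\nu>0$,
\[
\frac d{dt}\|\tilde p_\xi\|^2\le-\nu\|\tilde p_{\xi\xi}\|^2+C\|\tilde p_\xi\|^2+C\Delta^2 .
\]
By \eqref{pdef}, $p$ is an affine expression, with smooth coefficients, in $W(l\xi,t)$ and its first $\xi$-derivative. Since $|W(l\xi,t)-W_{\ls}(\ls\xi)|\le Cd$, we obtain $\|\tilde p\|_{H^{-1}}\le C\Delta$. Ehrling's inequality for $H^2\Subset H^1\subset H^{-1}$ gives $\|\tilde p_\xi\|^2\le\delta\|\tilde p_{\xi\xi}\|^2+C_\delta\Delta^2$ for every $\delta>0$. Taking $\delta$ small yields
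\[
\frac d{dt}\|\tilde p_\xi\|^2\le-2\omega\|\tilde p_\xi\|^2+C\Delta^2 .
\]
Integration and \eqref{equiv} finish the proof.
\end{proof}

\subsection{Guaranteeing positivity for all time}

\begin{lemma}\label{l:pos}
Under each control law, $c\ge0$. There is $\ell_*\in(0,\lb)$, depending only on $k$, $\lb$ and the plant constants, such that
\[
l(t)>\tfrac12\min\{l(t_0),\ell_*\}
\]
for all $t\ge t_0$ in the interval of existence.
\end{lemma}

\begin{proof}
Let $u=\min\{c,0\}$ and $u_{\rm c}=\min\{\cc,0\}$. Integration by parts gives
\begin{align*}
\frac12\frac d{dt}\Big(\int_0^lu^2dx+\lc u_{\rm c}^2\Big)={}&Ju(0,t)-\int_0^l\big(Du_x^2-auu_x+gu^2\big)dx\\
&-\big(g\lc+\tfrac12\dot l\big)u_{\rm c}^2-\kappa\rg u_{\rm c}(\cc-\ci)\\
\le{}&\frac{a^2}{4D}\int_0^lu^2dx+\frac12|\dot l|\,u_{\rm c}^2 .
\end{align*}
By Gronwall's inequality, $u=0$. Thus \eqref{basic} holds.

For the length, we may take $t_0=0$. Let $\ell=\min\{l_0,\ell_*\}$ and $h=\ell/(6v_0)$. Suppose that $l$ first reaches $\ell/2$ at time $t_1$. Since $\dot l\ge-v_0$, we have $t_1\ge3h$ and $l\le\ell$ on $[t_1-3h,t_1]$. On $[t_1-2h,t_1]$, the static law gives $J\ge DkB(\ell)$. The integral law gives $J\ge DkB(\ell)h$ there, because $\phi(l)>0$. In both cases $h\min J\to\infty$ as $\ell\to0$. Since $\dot N\ge J-gN$, a small $\ell_*$ ensures
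\[
N\ge he^{-gh}\min J\ge A:=2\lc\ci\qquad\text{on }[t_1-h,t_1].
\]
On this last interval put $s=t-t_1+h$, $\gamma=2/D+1/(6v_0\lc)$ and
\[
U(x,t)=\frac Ah\,e^{-gs}\Big(s-\gamma\ell x+\frac{x^2}D\Big).
\]
For $0\le x\le\ell$ we have $2x/D-\gamma\ell\le-h/\lc$. Hence $U_t-LU<0$ and $U+\lc U_x\le0$. Also $U\le0$ at $s=0$, and $U(0,t)<A$.

Thus $W-U$ is positive at $s=0$ and along $x=0$. A first zero in the interior contradicts \eqref{w1}. At a first zero on $x=l$ we would have $(W-U)_x\le0$, contradicting \eqref{w3}. So $W>U$, and for small $\ell_*$,
\[
W(\ell/2,t_1)\ge Ae^{-gh}(1-3\gamma v_0\ell)>\lc\ci+\kappa\ell/2 .
\]
Then $\dot l(t_1)>0$ by \eqref{w4}, which contradicts the choice of $t_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
By Lemma \ref{l:pos}, $1/l$ and $B(l)$ are bounded. Hence $J$ is bounded on bounded time intervals, and by \eqref{basic} so are $N$ and $\Delta$. Lemma \ref{l:energy} then bounds $Z$, and Lemma \ref{l:local} gives global existence.
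\end{proof}

\subsection{Comparison with steady states}

\begin{lemma}\label{l:comp}
Assume \eqref{H}. For every $K>0$ there are $C\ge1$ and $\omega>0$ such that the following holds for either sign, any $\sigma\in(0,K]$, and any solution with $c\ge0$. If $d^\pm_\sigma(t_0)\le K$ and $\pm(J-gm(\sigma))\le0$ on $[t_0,t]$, then
\[
d_\sigma^\pm(t)\le C\,d_\sigma^\pm(t_0)\,e^{-\omega(t-t_0)} .
\]
\end{lemma}

\begin{proof}
\emph{Comparison functions.} Let $\psi(y)=e^{2y/\lc}$ and $\Gamma=4D/\lc^2+2a/\lc-g$. By \eqref{H}, $\Gamma>0$. For $|s|\le K+1$ define
\[
\bar l=\sigma+s,\qquad y=\bar l-x,\qquad V=\kappa\bar l+m(y)-\delta s\psi(y),
\]
where $\delta>0$ is chosen below. At $s=0$ we have $V=W_\sigma$, and
\[
G:=\partial_sV=\kappa+m'(y)-\delta(1+2s/\lc)\psi(y).
\]
Let $\bar x=2K+1+2\lc\ci/\kappa$ and $I=[-2\bar x,\bar x]$, so that $y\in I$ when $0\le x\le\bar x$. By \eqref{signs}, $m_0=\min_Im'>0$. Choose $\delta$ so small that, for $y\in I$ and $|s|\le K+1$,
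\[
G\ge\kappa/2,\qquad\delta\psi\le m_0/2,\qquad\delta(K+1)\le\lc\ci .
\]
Let $\bar G$ be the maximum of $G$ on this set. Choose $\omega>0$ with
\[
\omega\bar G<\min\{\delta\Gamma\min\nolimits_I\psi,\ gm_0/2\},\qquad\omega<\rg\delta/\lc .
\]
If $\bar x<x\le l$, then $y<-2\lc\ci/\kappa$ and $m(y)-\delta s\psi(y)\le2\lc\ci$. By \eqref{basic},
\begin{equation}\label{far}
V<\kappa x\le W\qquad\text{for }\bar x<x\le l,\quad|s|\le K+1 .
\end{equation}

Take $\rho$ with $d_\sigma^\pm(t_0)<\rho\le K+1$, and let $s(t)=\pm\rho e^{-\omega(t-t_0)}$. Direct calculation gives
\begin{align}
V_t-LV-g\kappa\bar l&=s\,(\delta\Gamma\psi-\omega G),\label{v1}\\
\big[V_t+g(V-\kappa\bar l)\big]_{x=0}-gm(\sigma)&=g\big(m(\sigma+s)-m(\sigma)\big)-s\,[g\delta\psi+\omega G]_{x=0},\label{v2}\\
V+\lc V_x-\kappa x&=\kappa y+S(y)+\delta s\psi(y),\label{v3}\\
\frac{d\bar l}{dt}-\frac{\rg}{\lc}\big(V(\bar l,t)-\kappa\bar l-\lc\ci\big)&=s\,(\rg\delta/\lc-\omega).\label{v4}
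\end{align}
For $0\le x\le\bar x$, the right sides of \eqref{v1}, \eqref{v2} and \eqref{v4} have the strict sign of $s$. By \eqref{signs}, so does the right side of \eqref{v3} whenever $ys\ge0$.

\emph{Ordering.} Put $U=\pm(V-W)$. We claim that $\pm(\bar l-l)>0$ and that $U>0$ on $[0,l]$. For the upper sign, $l\le\bar l$ implies $l\le\bar x$. For the lower sign, \eqref{far} settles all points $x>\bar x$. So only $x\le\bar x$ matters. At $t_0$ the claim follows from $G\ge\kappa/2$ and the choice of $\rho$. At a first time of failure, both inequalities hold weakly and one of four cases occurs.
\begin{itemize}
\item If $l=\bar l$, then $\pm\frac d{dt}(\bar l-l)\le0$. But \eqref{w4} and \eqref{v4} give $\pm\frac d{dt}(\bar l-l)>(\rg/\lc)U(l,t)\ge0$.
\item If $U=0$ at an interior point, then $U_t-LU\le0$ there. But \eqref{w1} and \eqref{v1} give $U_t-LU>\pm g\kappa(\bar l-l)\ge0$.
\item If $U=0$ at $x=0$, then $U_t\le0$ there. But \eqref{w2} and \eqref{v2} give $U_t>\pm g\kappa(\bar l-l)\pm(gm(\sigma)-J)\ge0$.
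\item If $U=0$ at $x=l$, then $U_x\le0$ there. But $ys\ge0$ at this point, so \eqref{w3} and \eqref{v3} give $U+\lc U_x>0$.
\end{itemize}
This proves the claim. It follows that $\pm(l-\sigma)<|s|$, and that $\pm(W-W_\sigma)\le\bar G|s|$ for $x\le\bar x$. For the lower sign and $x>\bar x$, \eqref{far} with $s=0$ gives $W_\sigma<W$. Letting $\rho\downarrow d^\pm_\sigma(t_0)$ proves the lemma with $C=2\bar G/\kappa$.
\end{proof}

We apply the lemma together with two consequences of \eqref{basic} and \eqref{signs}. First, $d^+_\sigma$ is bounded in terms of bounds on $\sigma$ and $N$. Second,
\begin{equation}\label{univ}
d_\sigma^-\le2N_\sigma/\kappa\qquad\text{for every admissible state},
\end{equation}
because $l,W>0$ and $W_\sigma\le N_\sigma$. So the lower estimate is uniform over all solutions.

\subsection{Proof of Theorem \ref{t2}}

\emph{Part (a).} Near the target, $J=\Js$ and the map $f$ of Lemma \ref{l:local} is smooth. The linearization generates an analytic semigroup and has compact resolvent. By the quoted stability theorem and \eqref{equiv}, it suffices to exclude eigenvalues with nonnegative real part. The change of time only multiplies eigenvalues by $\ls^2$.

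Suppose that $s$ is such an eigenvalue in the original time. Let $w$ and $\varrho$ be the variations of $W$ (at fixed $x$) and of $l$ along an eigenvector. Linearizing the equivalent system \eqref{w1}--\eqref{w4} gives
\begin{gather*}
sw=Lw+g\kappa\varrho,\qquad(s+g)w(0)=g\kappa\varrho,\\
w(\ls)+\lc w'(\ls)=(\kappa+S'(0))\varrho,\qquad w(\ls)=(\lc s/\rg+\kappa+\ci)\varrho .
\end{gather*}
If $\varrho=0$, then $w(\ls)=w'(\ls)=0$, so $w=0$ and the eigenvector vanishes. We may thus take $\varrho=1$. The function $u=w-g\kappa/(s+g)$ satisfies $su=Lu$, $u(0)=0$ and
\[
u(\ls)=\frac{\lc s}{\rg}+\ci+\frac{\kappa s}{s+g}.
\]
This number has positive real part, so $\Lambda=u'(\ls)/u(\ls)$ is defined. The remaining boundary condition becomes
\begin{equation}\label{char}
(1+\lc\Lambda)\Big(\frac{\lc s}{\rg}+\ci\Big)+\lc\Lambda\frac{\kappa s}{s+g}=S'(0).
\end{equation}
Multiplying $su=Lu$ by $\bar ue^{-ax/D}$ and integrating gives
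\[
De^{-a\ls/D}|u(\ls)|^2\Lambda=\int_0^{\ls}e^{-ax/D}\big(D|u'|^2+(s+g)|u|^2\big)dx .
\]
Hence $\Lambda=\Lambda_0+\Lambda_1(s+g)$ for some positive numbers $\Lambda_0,\Lambda_1$. The left side of \eqref{char} then equals $\alpha_0+\alpha_1s+\alpha_2s^2+\alpha_3s/(s+g)$ with all $\alpha_i>0$. Its imaginary part is
\[
\big(\alpha_1+2\alpha_2\operatorname{Re}s+\alpha_3g/|s+g|^2\big)\operatorname{Im}s ,
\]
so $s$ is real. Now $u$ is a multiple of $e^{r_+x}-e^{r_-x}$, where $r_-<0<a/D<r_+$ are the roots of $Dr^2-ar=s+g$. Thus $\Lambda>a/D$, and the left side of \eqref{char} exceeds $\ci(1+a\lc/D)$. By \eqref{S} this is larger than $S'(0)$, a contradiction.

\emph{Part (b).} Let $C_0,\omega_0$ be the constants of Lemma \ref{l:comp} for $K=2N_{\ls}/\kappa$. Since $J\ge\Js$, \eqref{univ} gives
\[
d^-_{\ls}(t)\le C_0\,d^-_{\ls}(0)\,e^{-\omega_0t}\le C_0Ke^{-\omega_0t}
\]
for every solution. Hence $l\ge\lb$ and $J=\Js$ after a time $T_0$ that does not depend on the initial state. If $d(0)\le r_0:=(\ls-\lb)/C_0$, this holds from time zero. The upper estimate then applies too, and
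\begin{equation}\label{small}
d(t)\le C_0\,d(0)\,e^{-\omega_0t}.
\end{equation}

Suppose now that $d(0)>r_0$. By Lemma \ref{l:pos}, $J+1/l\le C_R$ for all time, so $N+d\le C_R$ on $[0,T_0]$. Apply Lemma \ref{l:comp} from $T_0$, with both signs and with $K$ depending on $R$. It shows that $d\le C_R$ for all time and that $d(T_R)\le r_0$ at a time $T_R$ depending only on $R$. Restarting \eqref{small} at $T_R$ gives $d(t)\le C_Re^{-\omega_0t}\le(C_R/r_0)d(0)e^{-\omega_0t}$.

In both cases $N+J+1/l\le C_R$ and $\Delta\le C_Rd$. Lemma \ref{l:energy} and \eqref{equiv} give \eqref{est} with $\omega=2\omega_0$. \qed

\subsection{Proof of Theorem \ref{t3}}
In terms of the supply, the integral law reads
\begin{equation}\label{J}
\dot J=\eps J\phi(l)+DkB(l).
\end{equation}
In the next two lemmas \eqref{H} holds, and the gain is either constant or tuned. In both cases $\int_0^\infty\eps\,dt=\infty$, since $1/\eps(t)\le1/\eps(0)+t$. Fix $\lb<\sigma_1<\sigma_2<\sigma_3<\ls$.

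\begin{lemma}\label{l:absorb}
There are $\eps_*>0$ and $\bar\sigma>\ls$, independent of the initial state, such that every solution with $\eps\le\eps_*$ eventually stays in the region
\[
\Omega=\big\{gm(\sigma_1)\le J\le gm(\bar\sigma),\quad N\le2N_{\bar\sigma},\quad l\ge\lb\big\}.
\]
For a constant gain, the time needed is bounded in terms of $\eps$ and the number $R$ of Theorem \ref{t3}(a).
\end{lemma}

\begin{proof}
\emph{Upper bounds.} Let $J_1=gm(3\ls)$. By Lemma \ref{l:comp} and \eqref{univ}, there is $T_1$, independent of the solution, such that $J\ge J_1$ on $[t-T_1,t]$ implies $l(t)\ge2\ls$. Require $\eps_*T_1\le\ln2$. If $DkB(l)\le\bar B$ on $[t-T_1,t]$, then \eqref{J} gives $J(t)\le2(J(t')+\bar BT_1)$ for every $t'$ in that interval. Therefore
\begin{equation}\label{down}
J(t)\ge2(J_1+\bar BT_1)\quad\Longrightarrow\quad\dot J(t)\le-\eps J(t)/3 .
\end{equation}
By Lemma \ref{l:pos} we may take $\bar B=DkB(\frac12\min\{l_0,\ell_*\})$. Hence $J\le2(\max\{J(0),J_1\}+\bar BT_1)$ for all time.

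While $l<\ell_*$ we have $\dot J\ge DkB(\ell_*)>0$. Since $J$ is bounded, $l\ge\ell_*$ at some time, and $l>\ell_*/2$ from then on. We may now use \eqref{down} with $\bar B=DkB(\ell_*/2)$, which does not depend on the initial state. Define $\bar\sigma$ by $gm(\bar\sigma)=2(J_1+\bar BT_1)$ for this $\bar B$. Since $\int\eps\,dt=\infty$, eventually $J\le gm(\bar\sigma)$. Lemma \ref{l:comp} then gives $d^+_{\bar\sigma}\to0$, so eventually $N\le2N_{\bar\sigma}$.

\emph{Lower bounds.} From that time on, $d^+_{\sigma_2}$ has a bound independent of the initial state. By Lemma \ref{l:comp} there is $T_2$, also independent of it, such that $J\le gm(\sigma_2)$ on a later interval $[t-T_2,t]$ implies $l(t)\le\sigma_3$. Require $e^{\eps_*T_2}m(\sigma_1)\le m(\sigma_2)$. Since $\dot J\ge-\eps_*J$, the inequality $J(t)\le gm(\sigma_1)$ implies $J\le gm(\sigma_2)$ on $[t-T_2,t]$. So for large $t$,
\[
J(t)\le gm(\sigma_1)\quad\Longrightarrow\quad\dot J(t)\ge\eps\,\phi(\sigma_3)J(t).
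\]
As $\phi(\sigma_3)>0$, eventually $J\ge gm(\sigma_1)$. Then $d^-_{\sigma_1}\to0$, and eventually $l\ge\lb$.

For a constant gain, the bounds $J(0)e^{-\eps t}\le J(t)\le C_R$ and $N(t)\le C_R(1+t)$ show in turn that each waiting time above is bounded in terms of $\eps$ and $R$.
\end{proof}

\begin{lemma}\label{l:slow}
After decreasing $\eps_*$, there are $C,b>0$ such that every solution with $\eps\le\eps_*$ that lies in $\Omega$ on $[t_0,t]$ satisfies
\[
\Delta(t)\le C\Delta(t_0)\exp\Big(-b\int_{t_0}^t\eps\,dt'\Big).
\]
\end{lemma}

\begin{proof}
Define $\sigma(t)\in[\sigma_1,\bar\sigma]$ by $J(t)=gm(\sigma(t))$. Put $u=|\sigma-\ls|$ and $z(t)=d_{\sigma(t)}(t)$. On $\Omega$, the distances $d^\pm_\sigma$ are uniformly bounded and uniformly Lipschitz in $\sigma\in[\sigma_1,\bar\sigma]$. In particular $u+z\asymp\Delta$. Since $B(l)=0$, \eqref{J} becomes
\[
\dot\sigma=\eps\mu\,(\ls-l),\qquad\mu=\frac{m(\sigma)}{m'(\sigma)(\ls+l)}\in[\mu_0,\mu_1]
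\]
for some constants $\mu_0,\mu_1>0$. Because $|l-\sigma|\le z$,
\begin{equation}\label{u}
|\dot\sigma|\le\eps\mu_1(u+z),\qquad\dot u\le\eps\mu\,(z-u)\quad\text{when }u>0 .
\end{equation}
Apply Lemma \ref{l:comp} on an interval $[t',t]$, using the maximum of $\sigma$ over it for the upper sign and the minimum for the lower sign. With the Lipschitz property, this gives constants $C_1\ge1$ and $\omega_1>0$ such that
\begin{equation}\label{z}
z(t)\le C_1z(t')e^{-\omega_1(t-t')}+C_1\int_{t'}^t|\dot\sigma|\,dt'' .
\end{equation}
Choose $T_3$ with $C_1e^{-\omega_1T_3}\le1/4$, and put $b=\mu_0/4$. Require $e^{b\eps_*T_3}\le2$ and $12C_1\mu_1\eps_*T_3<1$.

Let $\eta(t)=\eta_0\exp(-b\int_{t_0}^t\eps\,dt')$ with $\eta_0>4C_1(u+z)(t_0)$. We claim that $u<2\eta$ and $z<\eta$. Consider a first time $t$ of failure. If $u=2\eta$ there, then \eqref{u} gives $\dot u\le-\eps\mu_0\eta<2\dot\eta$, which is impossible. Otherwise $z(t)=\eta(t)$. Take $t'=\max\{t_0,t-T_3\}$, so that $\eta(t')\le2\eta(t)$. By the choice of $\eta_0$ or of $T_3$, the first term in \eqref{z} is at most $\eta(t')/4$. Hence
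\[
z(t)\le\tfrac12\eta(t)+6C_1\mu_1\eps_*T_3\,\eta(t)<\eta(t),
\]
again a contradiction. Letting $\eta_0\downarrow4C_1(u+z)(t_0)$ proves the lemma.
\end{proof}

\emph{Part (a).} The choices in Lemmas \ref{l:pos}--\ref{l:slow} involve finitely many bounds on quantities that depend continuously on the plant constants. In particular, by \eqref{signs}, $m'$ has a positive lower bound on each compact interval, uniformly over $\mathcal P$. So one $\eps_*$ serves all plants in $\mathcal P$.

Fix a plant and a constant gain $\eps\le\eps_*$. All states with small $\Delta$ satisfy the inequalities defining $\Omega$ strictly. By Lemma \ref{l:slow} and continuity, there is $r_0>0$ such that a solution with $\Delta(0)\le r_0$ never leaves $\Omega$. It then satisfies $\Delta(t)\le C\Delta(0)e^{-b\eps t}$.

Any other solution stays in $\Omega$ after a time $T_R$, by Lemma \ref{l:absorb}, and has $N+J+1/l\le C_R$ throughout. Thus $\Delta(t)\le C_Re^{-b\eps t}\le(C_R/r_0)\Delta(0)e^{-b\eps t}$. Lemma \ref{l:energy} and \eqref{equiv} give the assertion with $\omega=2b\eps$.

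\emph{Part (b).} The gain is nonincreasing. Suppose that it tends to zero. Then Lemmas \ref{l:absorb} and \ref{l:slow} apply after some time, so for large $t$,
\[
-\frac d{dt}\ln\eps=\eps|\phi(l)|\le C\eps\exp\Big(-b\int_0^t\eps\,dt'\Big).
\]
The right side is integrable, a contradiction. So $\eps$ has a positive limit. Since $\frac d{dt}(1/\eps)=|\phi(l)|$, it follows that $\phi(l)\in L^1(0,\infty)$.

Let $0<\delta<\ls$, and recall that $\dot l\ge-v_0$. If $l(t)\ge\ls+\delta$, then $l\ge\ls+\delta/2$ on the interval of length $\delta/(2v_0)$ after $t$. If $l(t)\le\ls-\delta$, then $l\le\ls-\delta/2$ on the interval of that length before $t$. By integrability, neither can happen at arbitrarily large times. Hence $l\to\ls$ and $l-\ls\in L^1$.

In particular, $B(l)$ eventually vanishes. By \eqref{J}, $\ln J$ converges, so $J\to J_\infty>0$. If $J_\infty>\Js$, pick $\sigma>\ls$ with $gm(\sigma)<J_\infty$. Lemma \ref{l:comp} gives $\liminf l\ge\sigma$, which is false. If $J_\infty<\Js$, pick $\sigma\in(0,\ls)$ with $gm(\sigma)>J_\infty$. Then $\limsup l\le\sigma$, which is also false. Thus $J\to\Js$.

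Finally, Lemma \ref{l:comp} gives $d^\pm_{\ls\pm\delta}\to0$ for every small $\delta>0$. Hence $\Delta\to0$, and Lemma \ref{l:energy} gives $Z\to0$. \qed

\section{Discussion of the Assumptions}\label{sec:disc}

The nominal values in \cite[Table 1]{diehl} are $a=10^{-8}$ m/s, $g=5\times10^{-7}$ s$^{-1}$ and $\lc=4\,\mu$m. They give $g\lc/a=2\times10^{-4}$, so \eqref{H} holds for any $D$. Over the full ranges of $a$ and $g$ in that table, \eqref{H} holds whenever $\lc\le250\,\mu$m. It can fail at the table's extreme value $\lc=1$ mm.

An unbounded term such as $B(l)$ cannot be avoided. Suppose that a law keeps $0\le J\le\bar J$ for all initial states, and take $c_0=0$. Then \eqref{basic} gives $\lc\cc\le\kappa l_0+\bar Jt$. For small $l_0$, it follows that $\dot l\le-v_0/2$ on a time interval independent of $l_0$. A sufficiently short axon therefore retracts to zero length.

\section{Conclusion}\label{sec:concl}

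For the nonlinear axon growth model with a short growth cone, two point measurements and a positive tubulin supply suffice to reach any prescribed length from every admissible state. This remains true when only the ratio $a/D$ is known. The convergence is exponential for the static law and for a small constant integral gain, although the rate cannot be assigned. For the tuned gain we prove convergence, but neither a rate nor Lyapunov stability. When \eqref{H} fails, the static law still gives global nonnegative solutions and local exponential stability. We leave open whether it then attracts every admissible state.

\end{document}
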